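# A Triangle Law for Sliced Inertia Adaptation in Quadrotor Attitude Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Adaptive-Neuro Mapping (SANM) gives each body axis its own neural network and its own capped inertia estimate. We ask what these estimates do under a persistent disturbance, and whether the three slices remain independent. We consider regulation to a fixed attitude with an unknown, possibly non-diagonal inertia tensor. For sufficiently large caps, we prove a global root-mean-square error bound inversely proportional to the smallest cap, for any number of neurons. We then remove the caps and consider small multi-tone disturbances, small initial errors, zero initial weights and a small adaptation constant, under explicit gain conditions. The outcome is governed by three filtered disturbance powers, one per axis. If they satisfy the strict triangle inequalities, the errors converge exponentially to zero with bounded moments and weights, while the estimates diverge at exponential rates set by these powers. If one power exceeds the sum of the other two, and the disturbance has zero mean and rationally independent frequencies, that axis's estimate escapes in finite time. The cause is the coning term of SO(3). In the same regime, changing one slice input removes the threshold.

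## I. Introduction

Adaptive attitude control has to handle an unknown inertia and unknown disturbances together. Two ways of doing so within geometric control [4] are relevant here. The first estimates the whole inertia matrix and adds a robust term [5]. The second splits the problem by axis. SANM, proposed by Gao [1] and developed with coauthors in [2], [3], assigns a shallow network and a scalar adaptive law to each axis.

The analyses in [1], [2] assume that the slices are aligned with the principal axes and that each disturbance component is a function of the error on its own axis. They conclude exponential convergence to a ball whose radius depends on the approximation error, and [1] asks how this ball can be reduced. The inertia estimates enter through their reciprocal errors, which stay bounded even if an estimate tends to infinity. The behavior of the estimates is therefore left undetermined.

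Outside this setting, disturbances are known to cause parameter drift and bursting [6], [7]. Gains driven by the squared error go back to [8], and funnel controllers reject disturbances exactly by prescribing a divergent gain [9], [10]. Exact rejection through an unbounded gain is thus not new. We show that the SANM estimator generates such gains by itself, at a different rate on each axis, and that the geometry of SO(3) restricts which rates can coexist. We know of no earlier threshold of this kind.

All results concern a fixed desired attitude. None assumes axis alignment or that the networks can represent the disturbance. The contributions are as follows.

***(1)*** An identity that holds for every inertia and disturbance. For sufficiently large caps, it leads to a global root-mean-square error bound that the caps can make arbitrarily small (Propositions 0 and 1).

***(2)*** A triangle law for the uncapped controller under small multi-tone disturbances, in the regime of Section III-B (Proposition 2):

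- ***Exact rejection.*** If the three slice powers form a strict triangle, the errors converge exponentially to zero.
- ***Exponential drift.*** The estimates then grow exponentially. To leading order, each exponent depends on the disturbance on its own axis and not on the inertia.
- ***Finite escape.*** If one inequality is strictly reversed, and the disturbance is zero-mean and nonresonant, one estimate becomes infinite in finite time.

***(3)*** A modified slice that, in the same regime, never escapes and rejects every bounded disturbance with bounded derivative (Proposition 3).

Section II formulates the problem, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Attitude Dynamics with Disturbance Moment

Let $R\in\mathbf{SO}(3)$ and $\Omega\in\mathbb R^3$ satisfy

$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega+\Omega\times J\Omega=M+\tau(t).\tag{1}$$

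The inertia $J$ is symmetric positive definite and unknown, $M$ is the control moment, and $\tau$ is the disturbance. The desired attitude is $I$. Define $e=\frac12(R-R^\top)^\vee$ and $\Psi=\frac12\operatorname{tr}(I-R)$. As in [4],

$$\dot\Psi=e\cdot\Omega,\qquad \dot e=Y\Omega,\qquad Y=\tfrac12(\operatorname{tr}(R)I-R^\top),\qquad \|Y\|\le1.\tag{2}$$

### B. Sliced Controller

Write $k,d,c>0$ for the gains $k_R,k_\Omega,c_R$ of [1]. Let $\bar J_j>0$ be the estimate on axis $j$, and put

$$\theta_j=1/\bar J_j,\qquad v=\Omega,\qquad E_j=(e_j,v_j),\qquad s_j=v_j+ce_j.$$

With constants $\eta,\gamma>0$, the unknown-inertia controller of [1] reads

$$\theta_jM_j=-ke_j-dv_j-W_j^\top h(E_j),\qquad \eta\dot\theta_j=s_jM_j+r_j,\qquad \dot W_j=\gamma s_jh(E_j).\tag{3}$$

The feature map $h:\mathbb R^2\to\mathbb R^l$ is $C^2$, is bounded together with its first two derivatives, and has $h(0)\ne0$. Every Gaussian network qualifies.

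The term $r_j$ represents the cap $J_j^{\max}$. We use only that $r_j\ge0$, with $r_j=0$ whenever $\bar J_j<J_j^{\max}$. This covers the switching law of [1] with a positive scaling factor, including its Filippov solutions.

The *uncapped* law has $r_j\equiv0$. It describes the capped law exactly until the first cap is reached. We denote its maximal interval of existence with all $\theta_j>0$ by $[0,T_*)$.

## III. Behavior of the Inertia Slices

### A. Error Budget

***Proposition 0: (Plant-Independent Identity)*** Under the uncapped law, the function

$$H=(k+cd)\Psi+\frac\eta2|\theta|^2+\frac1{2\gamma}\sum_j|W_j|^2$$

satisfies $\dot H=-ck|e|^2-d|\Omega|^2$, for every $J$ and $\tau$.

The proof uses no equation for $\dot\Omega$. The reciprocal estimates therefore act as a finite budget that the tracking error spends. A disturbance that keeps the error from being square integrable forces some estimate to its cap.

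***Proposition 1: (Global Bound under the Caps)*** Let $\vartheta=1/\min_jJ_j^{\max}$ and suppose $2c\vartheta\lambda_{\max}(J)\le d$. For every bounded measurable $\tau$ and every initial state, each solution on $[0,\infty)$ satisfies

$$\limsup_{T\to\infty}\frac1T\int_0^T\Big(ck|e|^2+\frac d2|\Omega|^2\Big)dt\le\vartheta^2\Big(\frac ck+\frac2d\Big)\sup_t|\tau(t)|^2.$$

The bound does not involve $h$, $\gamma$ or $\eta$. In the root-mean-square sense, raising the caps thus answers the question of [1] for a fixed attitude. Note that $e$ also vanishes at half-turns.

### B. Small-Signal Regime and Slice Power

Proposition 1 makes the limit of large caps the natural one to study. We do so under the following conditions.

**(A1)** The data $J,k,d,c,\gamma,h,\theta(0)$ are fixed, with $cd<k$ and $c\lambda_{\max}(J)|\theta(0)|<d$.

**(A2)** $\tau=D\sigma(t)$, where $D>0$ and $\sigma$ is a fixed $C^1$ function with $\sigma$ and $\dot\sigma$ bounded.

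**(A3)** $W_j(0)=0$, $\Psi(0)<1$ and $|e(0)|^2+|\Omega(0)|^2\le D^2$.

**(A4)** $\eta\le\varepsilon^2$ and $\rho:=D^2/\eta\le\varepsilon^2$.

For any positive initial estimates, including the true principal moments, (A1) holds once $c$ is small. The inequality $cd<k$ follows from the bound on $c_R$ in [1]. Constants denoted by $C$ or $\alpha$ are positive and depend only on the fixed data and $\sigma$.

***Definition 1: (Slice Power)*** Put $\gamma_0=\gamma|h(0)|^2$. Call $\sigma$ *multi-tone* if each component is a nonconstant finite sum

$$\sigma_j(t)=A_{j0}+\sum_{n\ge1}A_{jn}\cos(\omega_{jn}t+\varphi_{jn})$$

with distinct frequencies $\omega_{jn}>0$. The power of slice $j$ is

$$P_j=\sum_{n\ge1}\frac{A_{jn}^2}{2}\,\frac{\omega_{jn}^2(d\omega_{jn}^2+ck)}{(\gamma_0c-d\omega_{jn}^2)^2+(k+\gamma_0)^2\omega_{jn}^2}>0.\tag{4}$$

### C. Propositions

***Proposition 2: (Triangle Law)*** Consider the uncapped law under (A1)–(A4), with multi-tone $\sigma$.

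**(a)** Suppose each $P_j$ is smaller than the sum of the other two. For every $\mu>0$ there are $\varepsilon_0,C_\mu>0$ such that, if $\varepsilon\le\varepsilon_0$, then $T_*=\infty$ and, for all $t\ge0$,

$$C_\mu^{-1}e^{\rho(P_j-\mu)t}\le\bar J_j(t)\le C_\mu e^{\rho(P_j+\mu)t},\tag{5}$$

$$|E_j|\le CD\theta_j,\qquad |M+\tau|\le CD|\theta|,\qquad |W_j|\le C\sqrt\eta.\tag{6}$$

**(b)** Suppose $P_3>P_1+P_2$, $\sigma$ has zero mean, and all its frequencies are linearly independent over $\mathbb Q$. There is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, then $T_*<\infty$ and $\bar J_3(t)\to\infty$ as $t\uparrow T_*$. The errors, moments, weights, $\bar J_1$ and $\bar J_2$ remain bounded on $[0,T_*)$. The same holds after permuting the axes.

The mechanism is as follows. The error on axis $j$ scales with $\theta_j$, which decays at a rate close to $\rho P_j$. The kinematics contain the coning term $\frac12e\times\Omega$, familiar from inertial navigation [11]. It injects a signal of size $\theta_1\theta_2$ into the third slice. That slice stays independent if $\theta_1\theta_2$ decays faster than $\theta_3$. If it decays more slowly, the injected signal takes over and drives $\theta_3$ to zero.

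***Remark 1:*** Take $k=d=\gamma_0=1$, $c=1/4$ and $\sigma=(\cos t,\cos\sqrt2t,A\cos\sqrt3t)$. Then

$$2(P_1,P_2,P_3)=(20/73,\ 24/59,\ 156A^2/313).$$

For small $\varepsilon$, the errors converge if $0.52\le A\le1.16$, and $\bar J_3$ escapes if $A\ge1.17$. If $0<A\le0.51$, then $\bar J_2$ escapes. Weakening the disturbance on one axis can therefore make another slice fail.

***Proposition 3: (Coning-Free Slices)*** In the uncapped law, replace $v=\Omega$ by $v=Y\Omega$. Under (A1)–(A4) with $\varepsilon$ sufficiently small, $T_*=\infty$, the bounds (6) hold, and $e,\Omega\to0$. If $\sigma$ is multi-tone, then (5) holds for every $\mu>0$ and $\varepsilon\le\varepsilon_0(\mu)$, with no condition on $P_1,P_2,P_3$.

The modified input is computed from $R$ and $\Omega$ without differentiation.

***Remark 2:*** The proof of Proposition 3 also applies in dimension one, with $\dot e=v$ and $m\dot v=M+\tau$. After rescaling $\eta$ and $\gamma$, this is a horizontal mass slice of the ideal translational dynamics in [1], for a constant-velocity reference. Under the same assumptions, multi-tone gusts make the two horizontal estimates of the single mass diverge, each with its own exponent.

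***Proofs of Propositions:*** See Appendix.

## IV. Conclusion

In the regime studied here, the inertia slices of SANM accumulate disturbance power and turn it into feedback gain. This gives exact exponential rejection when the three powers form a triangle. For zero-mean nonresonant disturbances, it gives finite escape when a triangle inequality is strictly reversed.

The model has no delay, noise or saturation, all of which limit the usable caps. Two questions remain open. *(1) What happens at equality, and for resonant frequencies beyond the threshold? (2) What replaces the triangle law for moving references, where the feedforward term enters Proposition 0?*

## Appendix

Derivatives of norms and maxima are upper right derivatives. Constants in $O(\cdot)$ follow the convention for $C$.

### A. Error Dynamics

*1) Budget identity.* For a constant $\vartheta\ge0$, let $H_\vartheta$ be $H$ with $|\theta|^2$ replaced by $\sum_j(\theta_j-\vartheta)^2$. From (2) and (3),

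$$\begin{aligned}\dot H_\vartheta&=(k+cd)\,e\cdot\Omega-s\cdot(ke+d\Omega)-\vartheta\,s\cdot M+\sum_j(\theta_j-\vartheta)r_j\\&=-ck|e|^2-d|\Omega|^2-\vartheta\,s\cdot M+\sum_j(\theta_j-\vartheta)r_j.\end{aligned}\tag{7}$$

Taking $\vartheta=0$ and $r=0$ proves Proposition 0. For the coning-free law, the same calculation with $\frac12|e|^2$ in place of $\Psi$ gives $\dot H=-ck|e|^2-d|v|^2$.

*2) Normalized dynamics.* Consider either uncapped law under (A1)–(A4). Note that $D\le\varepsilon^2$. Put

$$x=\frac eD,\quad y=\frac vD,\quad U=\frac MD,\quad w_j=\frac{W_j^\top h(0)}D,\quad S=y+cx,$$

and write $X_j=(x_j,y_j)$ and $X=(x,y)$. Since $H(0)\le\eta(\frac12|\theta(0)|^2+C\rho)$, the identity gives

$$|W_j|+|e|\le C\sqrt\eta,\qquad |\theta|^2\le|\theta(0)|^2+C\varepsilon^2,\qquad \int_0^{T_*}|X|^2dt\le\frac C\rho.\tag{8}$$

By continuity, the rotation angle $\phi$ stays small. Rodrigues' formula gives

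$$Y\Omega=\frac{1+\cos\phi}2\,\Omega+\frac12\,e\times\Omega-\frac{(e\cdot\Omega)\,e}{2(1+\cos\phi)}.$$

Hence, with $\nu=\frac D2x\times y$,

$$\dot x_j=y_j+\nu_j+O(D^2|X|^2|X_j|),\qquad \dot w_j=\gamma_0S_j+O(D|X_j|^2),\tag{9}$$

$$dy_j+kx_j+w_j+n_j=-\theta_jU_j,\qquad \dot\theta_j=\rho S_jU_j,\tag{10}$$

$$J\dot y=U+\sigma+O\big(D|X|(1+|X|+|U|)\big).\tag{11}$$

Here $n_j=W_j^\top(h(DX_j)-h(0))/D=O(\varepsilon|X_j|)$.

For the coning-free law, $\dot x=y$, so (9) holds with $\nu=0$. Equation (11) also holds, because $Y-I=O(|e|)$ and $\dot Y=O(|\Omega|)$.

Set $b=\sqrt D\le\varepsilon$ for the original law and $b=0$ for the coning-free law. Define

$$\Pi_j=\prod_{i\ne j}\theta_i,\qquad N_j=\theta_j+b\Pi_j.$$

Call axis $j$ *free* when $b\Pi_j\le\theta_j$.

### B. Lyapunov Estimates

The gains $1/\theta_j$ will have unbounded ratios, so we first need an estimate that ignores those ratios. The construction is in the spirit of the invariant sets for the Skorokhod problem [12] and of the boundedness theorem for products of projections [13].

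***Lemma 1:*** Let $A$ be symmetric positive definite and $\|p\|_A^2=p^\top Ap$. Suppose

$$\dot p_j=-a_j(t)\big((Ap)_j+f_j(t)\big)$$

on $[t_0,t]$, where $a_j\ge a_0>0$ and $|f_j|\le F$ are continuous. Then

$$\|p(t)\|_A\le e^{-\alpha(t-t_0)}\|p(t_0)\|_A+CF,$$

where $\alpha$ and $C$ depend only on $A$ and $a_0$.

***Proof of Lemma 1:*** Use the inner product $\langle p,q\rangle=p^\top Aq$ and the standard basis $\vec e_1,\dots,\vec e_n$. Let $\Lambda=\max_j\|\vec e_j\|_A$, and let $\varsigma>0$ be the least distance from a basis vector to the span of the others. Define

$$\beta_0=0,\qquad \beta_{i+1}=\beta_i+4(\Lambda\sqrt{\beta_i}+1)^2/\varsigma^2.$$

For an index set $I$, decompose $p=p_I+p^I$ orthogonally, with $p_I\in\operatorname{span}\{\vec e_i:i\in I\}$. Put

$$V_I=\|p^I\|_A^2+\beta_{|I|}F^2,\qquad V=\max_IV_I.$$

Let $I$ attain the maximum. Comparison with $V_\emptyset$ gives $\|p_I\|_A^2\le\beta_{|I|}F^2$. For $j\notin I$, comparison with $V_{I\cup\{j\}}$ gives

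$$(\beta_{|I|+1}-\beta_{|I|})F^2\le\|p^I\|_A^2-\|p^{I\cup\{j\}}\|_A^2\le\langle p^I,\vec e_j\rangle^2/\varsigma^2.$$

Thus $|\langle p^I,\vec e_j\rangle|\ge2|\langle p_I,\vec e_j\rangle+f_j|$ for $j\notin I$. For $j\in I$ we have $\langle p^I,\vec e_j\rangle=0$. Therefore

$$\dot V_I=-2\sum_ja_j\langle p^I,\vec e_j\rangle\big(\langle p,\vec e_j\rangle+f_j\big)\le-a_0|Ap^I|^2\le-a_0\lambda_{\min}(A)(V-\beta_nF^2).$$

The same bound holds for $\dot V$. Since $\|p\|_A^2\le V\le\|p\|_A^2+\beta_nF^2$, the claim follows. ∎

***Lemma 2:*** For small $\varepsilon$, the following hold on $[0,T_*)$:

$$|X_j|+|w_j|\le CN_j,\quad |\nu_j|\le C\varepsilon N_j,\quad |\dot N_j|\le C\rho N_j,\quad |U+\sigma|\le C|\theta|.\tag{12}$$

If $T_*<\infty$, then some $\theta_j$ tends to zero as $t\uparrow T_*$.

***Proof of Lemma 2:*** *Step 1: uniform bounds.* Suppose $|X|+|w|+|U|\le K$ on $[0,T]$, where $K\ge1$ and $\varepsilon K^2\le1$. The constants below do not depend on $K$.

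Put $B=J\operatorname{diag}(\theta)J$. By (A1) and (8), $dJ-cB\succeq\alpha I$. Equations (9)–(11) give

$$B\dot y=-J(dy+kx+w)+O(1),\qquad \dot x=y+O(1),\qquad \dot w=\gamma_0S+O(1),$$

and $\dot B=O(K^{-2})$. Consider

$$V=\tfrac12S^\top BS+\tfrac12x^\top\big((k+cd)J-c^2B\big)x+\frac{w^\top Jw}{2\gamma_0}+\kappa\,w^\top(By+dJx).$$

Up to $O(1+|X|+|w|)$, the first three terms have derivative $-y^\top(dJ-cB)y-ck\,x^\top Jx$. Up to the same error, the last has derivative $\kappa\big(O(|X|^2)-w^\top J(kx+w)\big)$.

We also have $|By|\le C(S^\top BS)^{1/2}+C|x|$. For a small fixed $\kappa>0$, it follows that

$$\alpha(|x|^2+|w|^2)\le V\le C(|X|^2+|w|^2),\qquad \dot V\le-\alpha(|X|^2+|w|^2)+C.$$

Thus $|x|+|w|\le C$, and $\int|y|^2\le C$ over every subinterval of length at most one.

By (11), $|\dot y|\le C_1K$ for some $C_1\ge1$. If $|y(t)|=m\ge2|y(0)|$, then $|y|\ge m/2$ on the preceding interval of length $m/(2C_1K)$. The integral bound gives $m^3\le CK$, so $|y|\le CK^{1/3}$.

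Differentiating the control law in (3) gives

$$\theta_j\dot U_j=-\rho S_jU_j^2-(k+W_j^\top\partial_1h)\dot x_j-(d+W_j^\top\partial_2h)\dot y_j-\gamma|h|^2S_j.$$

With $p=U+\sigma$, equations (9) and (11) turn this into

$$\dot p_j=-a_j\big((J^{-1}p)_j+f_j\big),\qquad a_j=\frac{d+W_j^\top\partial_2h}{\theta_j}\ge a_0,\qquad |f|\le C(|X|+|\theta|).\tag{13}$$

Since $|p(0)|\le C$, Lemma 1 gives $|U|\le CK^{1/3}$. Altogether, $|X|+|w|+|U|\le CK^{1/3}$. Fix $K$ larger than both this bound and the initial value. By continuity, the bound holds on all of $[0,T_*)$.

All states are now bounded and $\theta$ is Lipschitz. This proves the last assertion of the lemma.

*Step 2: bounds for each slice.* Put $\xi_j=(x_j,w_j)$. Solving (10) for $y_j$ gives $|X_j|\le C(|\xi_j|+\theta_j)$ and

$$\dot\xi_j=A_0\xi_j+O(\theta_j+|\nu_j|+\varepsilon|\xi_j|),\qquad A_0=\frac1d\begin{bmatrix}-k&-1\\\gamma_0(cd-k)&-\gamma_0\end{bmatrix}.$$

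The characteristic polynomial of $A_0$ is $q(z)/d$, where

$$q(z)=dz^2+(k+\gamma_0)z+\gamma_0c.$$

Thus $A_0$ is Hurwitz. Fix a Euclidean norm $\|\cdot\|$ in which it is strictly dissipative.

Suppose $\|\xi_i\|\le K'N_i$ for all $i$, where $K'\ge1$. Then $|X_i|\le CK'N_i$ and $|\dot\theta_i|\le CK'\rho N_i$. Since $N_2N_3=\theta_2\theta_3+O(\theta_1)$, we have

$$bN_2N_3\le CN_1,$$

and likewise cyclically. It follows that $|\dot N_j|\le CK'\rho N_j$ and $|\nu_j|\le CK'^2bN_j$. Therefore

$$\big(\|\xi_j\|/N_j\big)^{\displaystyle\cdot}\le-(\alpha-CK'\rho)\,\|\xi_j\|/N_j+C+CK'^2b.$$

Choose $K'$ large and then $\varepsilon$ small. The assumed inequalities hold initially and cannot fail later. This proves the first three bounds in (12).

*Step 3: the moment.* Now $|\theta|\le|N|\le C|\theta|$, and $|f|\le C|N|$ in (13). Choose a fixed interval length for which the exponential factor in Lemma 1 is at most $1/4$. For small $\rho$, $|N|$ changes by at most a factor of two on such an interval.

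The ratio $\|p\|_{J^{-1}}/|N|$ is then at least halved across each interval, up to an additive constant, and grows at most by a fixed factor and constant within it. Hence it is bounded. ∎

### C. Stability and Escape Proofs

#### 1) Proof of Proposition 1

Put $\mathcal K=\frac12\Omega^\top J\Omega+c\,e^\top J\Omega$. Since $|e|\le1$, this function is bounded below. From (1), (2) and $Y-[e]_\times=Y^\top$,

$$s\cdot M=\dot{\mathcal K}-c\,(Y^\top\Omega)\cdot J\Omega-s\cdot\tau.$$

The last sum in (7) is nonpositive, because $r_j>0$ implies $\theta_j\le\vartheta$. Put $Q=ck|e|^2+\frac d2|\Omega|^2$. The Cauchy–Schwarz inequality gives $|s|^2\le(c/k+2/d)Q$. Using $2c\vartheta\lambda_{\max}(J)\le d$, we obtain

$$\dot H_\vartheta+\vartheta\dot{\mathcal K}\le-Q+\vartheta\,s\cdot\tau\le-\frac Q2+\frac{\vartheta^2}2\Big(\frac ck+\frac2d\Big)|\tau|^2.$$

Integration proves the claim. ∎

#### 2) Growth of the Estimates

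In the next two lemmas, $\sigma$ is multi-tone and $0<\delta\le1$.

***Lemma 3:*** There is $C_\delta$ such that, for sufficiently small $\varepsilon$, some $t_1<T_*$ satisfies

$$t_1\le C_\delta/\rho,\qquad |\theta(t_1)|\le\delta,\qquad \min_j\theta_j\ge1/C_\delta\ \text{ on }[0,t_1].$$

***Proof of Lemma 3:*** Equations (10) and (11) give

$$\theta_j\sigma_j=\theta_j(J\dot y)_j+w_j+O(|X|).$$

Multiply by $\tilde\sigma_j=\sigma_j-A_{j0}$ and integrate over $[0,T]$. The function $\tilde\sigma_j$ has a bounded derivative and a bounded primitive. The product $\sigma_j\tilde\sigma_j$ is a positive constant plus a function with bounded primitive.

Since $\dot w_j$ and $\dot\theta_j$ are $O(|X|)$, integration by parts on both sides and (8) give

$$\int_0^T|\theta|\,dt\le C\Big(1+\int_0^T|X|\,dt\Big)\le C\big(1+\sqrt{T/\rho}\big).$$

Take $T=L/\rho$ with $L\ge1$. By (12), $\theta_j\ge\theta_j(0)e^{-CL}-C\varepsilon$ up to this time. For small $\varepsilon$, this gives $T<T_*$ and the required lower bound. Finally, $\min_{[0,T]}|\theta|\le CL^{-1/2}$, which is at most $\delta$ for large $L$. ∎

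***Lemma 4:*** If $|\theta|\le3\delta$ and axis $j$ is free on $[t_2,t_3]\subset[0,T_*)$, then

$$\log\frac{\theta_j(t_2)}{\theta_j(t_3)}=\rho\big(P_j+O(\delta+\varepsilon)\big)(t_3-t_2)+O(\rho).\tag{14}$$

***Proof of Lemma 4:*** Here $N_j\le2\theta_j$. By (9), (10) and (12), the vector $(x_j,y_j,w_j)/\theta_j$ is bounded. Up to errors $O(\delta+\varepsilon)$, it satisfies

$$\dot x^\circ=y^\circ,\qquad \dot w^\circ=\gamma_0S^\circ,\qquad dy^\circ+kx^\circ+w^\circ=\sigma_j,\tag{15}$$

where $S^\circ=y^\circ+cx^\circ$. This system has state matrix $A_0$. Let $(x^\circ,y^\circ,w^\circ)$ be its solution that is bounded on $\mathbb R$. Stability of $A_0$ gives

$$-\dot\theta_j/\theta_j=\rho\big(\sigma_jS^\circ+O(\delta+\varepsilon+e^{-\alpha(t-t_2)})\big).$$

The products $x^\circ y^\circ$ and $w^\circ S^\circ$ are derivatives of bounded functions. Hence $\sigma_jS^\circ$ has the same mean as $d(y^\circ)^2+ck(x^\circ)^2$. The transfer function from $\sigma_j$ to $x^\circ$ is $z/q(z)$, so this mean is $P_j$.

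The trigonometric polynomial $\sigma_jS^\circ-P_j$ has a bounded primitive, and (14) follows. ∎

#### 3) Proofs of Propositions 2(a) and 3

We may take $4\mu$ smaller than every $P_j$ and, for Proposition 2(a), smaller than every gap in the triangle inequalities. Choose $\delta$ and then $\varepsilon$ so that the two error terms in (14) are at most $\mu$ and $1/10$ in absolute value.

On $[0,t_1]$, Lemma 3 gives $b\Pi_j/\theta_j\le1/4$ for small $\varepsilon$. Continue from $t_1$ as long as $|\theta|\le3\delta$ and all axes are free. By (14), each $\theta_j$ grows by at most a factor $e^{1/10}$. By (14) and the triangle inequalities, each $\Pi_j/\theta_j$ grows by at most a factor $e^{3/10}$.

Neither condition can therefore fail. Equation (14) also bounds each $\theta_j$ away from zero on bounded intervals, so $T_*=\infty$. Now (5) follows from Lemmas 3 and 4, and (6) follows from (8) and (12). This proves Proposition 2(a).

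For the coning-free law, $N_j=\theta_j$. For any $\sigma$ satisfying (A2), Lemma 2 gives $|\dot\theta_j|\le C\rho\theta_j$, so $T_*=\infty$ and (6) holds. Since $X$ is square integrable and $\dot X$ is bounded, $X\to0$. Hence $e,\Omega\to0$.

Every axis is always free for this law. For multi-tone $\sigma$, the preceding argument therefore gives (5) without the triangle inequalities. This proves Proposition 3. ∎

#### 4) Proof of Proposition 2(b)

Choose $\mu>0$ with $4\mu<\min\{P_1,P_2,P_3-P_1-P_2\}$. Choose $\delta$ and $\varepsilon$ as above.

*Step 1: the first two axes stay free.* Continue from $t_1$ as long as $|\theta|\le3\delta$ and axes 1 and 2 are free. On any interval where axis 3 is also free, (14) shows that $\theta_3$ and $\theta_3/(\theta_1\theta_2)$ grow by at most the factors $e^{1/10}$ and $e^{3/10}$. Elsewhere, $\theta_3<b\theta_1\theta_2$.

Apply these bounds from the last time axis 3 became free, or from $t_1$. This gives

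$$|\theta|\le e^{1/10}(\delta+Cb),\qquad \theta_3\le C'_\delta\,\theta_1\theta_2,\tag{16}$$

with $C'_\delta$ independent of $\varepsilon$. In particular, $\Pi_1/\theta_1\le C'_\delta\theta_2^2$ and $\Pi_2/\theta_2\le C'_\delta\theta_1^2$. For small $\varepsilon$, the continuation conditions cannot fail.

Thus (16), and (14) for $j=1,2$, hold throughout $[t_1,T_*)$. By Lemma 2, it remains only to exclude $T_*=\infty$. Assume that $T_*=\infty$.

*Step 2: a limit system.* By (12), (14) and (16), $X$ and $U+\sigma$ decay exponentially. Hence each $W_j$ converges. Define

$$(k_j,d_j)=(k,d)+W_j(\infty)^\top\partial h(0)=(k,d)+O(\varepsilon).$$

By Kronecker's theorem, there are sequences $t_n,t_n'\to\infty$ such that, uniformly on $\mathbb R$,

$$\sigma(t_n+\cdot)\to\sigma,\qquad \sigma(t_n'+\cdot)\to\sigma^-:=(-\sigma_1,\sigma_2,\sigma_3).$$

Shift time by $t_n$. Divide the variables $(x_j,y_j,w_j,\theta_j)$ of the three slices by $\theta_1(t_n)$, $\theta_2(t_n)$ and $\theta_1(t_n)\theta_2(t_n)$, respectively.

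By (12) and (16), the rescaled $(x,w,\theta)$ and their derivatives are locally bounded. Equation (10) determines $y$ from them up to a vanishing error. Also, $\nu_j/\theta_j\to0$ for $j=1,2$. The Arzelà–Ascoli theorem therefore gives a subsequential limit on $\mathbb R$ that solves

$$\dot x_j=y_j+\nu_j,\quad \dot w_j=\gamma_0S_j,\quad d_jy_j+k_jx_j+w_j=\theta_j\sigma_j,\quad \dot\theta_j=-\rho\sigma_jS_j,\tag{17}$$

where now $\nu_1=\nu_2=0$ and $\nu_3=\frac D2(x_1y_2-x_2y_1)$.

For $j=1,2$, the limit satisfies

$$\theta_j(0)=1,\qquad |X_j|+|w_j|\le C\theta_j,\qquad |\log\theta_j(t)+\rho P_jt|\le\rho\mu|t|+1.\tag{18}$$

Its third slice satisfies $\theta_3\ge0$ and

$$\sup_{t\in\mathbb R}\frac{|X_3|+|w_3|+|\theta_3|}{\theta_1\theta_2}<\infty.\tag{19}$$

The sequence $t_n'$ gives a second limit with the same properties and forcing $\sigma^-$.

*Step 3: uniqueness under (18) and (19).* After eliminating $y_j$, system (17) gives

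$$\dot\xi_j=A_j\xi_j+B_j\theta_j\sigma_j+(\nu_j,0)^\top,$$

where $A_j=A_0+O(\varepsilon)$ and $B_j=(1,\gamma_0)^\top/d_j$. For $j=1,2$, the ratio $\hat\xi_j=\xi_j/\theta_j$ satisfies

$$\dot{\hat\xi}_j=A_j\hat\xi_j+B_j\sigma_j+\rho\,\sigma_j\hat S_j\hat\xi_j,\tag{20}$$

where $\hat S_j=S_j/\theta_j$ is linear in $(\hat\xi_j,\sigma_j)$. On the ball specified by (18), the last term has Lipschitz constant $O(\rho)$. Two solutions in that ball therefore approach each other exponentially, so they coincide if defined on all of $\mathbb R$. The ratio $\hat\xi_j$ and the condition $\theta_j(0)=1$ then determine slice $j$.

The difference $(\xi,\theta)$ of two third slices solves (17) for $j=3$ with $\nu_3=0$. Let $\xi^\circ$ and $S^\circ$ come from the bounded solution of (15) with gains $k_3,d_3$. The mean of $\sigma_3S^\circ$ is $P_3'=P_3+O(\varepsilon)$. Let $G=O(1)$ be a primitive of $\sigma_3S^\circ-P_3'$, and put

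$$\tilde\xi=\xi-\theta\xi^\circ,\qquad \hat\theta=e^{\rho G}\theta.$$

Then

$$\dot{\hat\theta}=-\rho P_3'\hat\theta+O(\rho|\tilde\xi|),\qquad \dot{\tilde\xi}=A_3\tilde\xi+O\big(\rho(|\hat\theta|+|\tilde\xi|)\big).$$

For small $\varepsilon$, the function $L=|\hat\theta|+\sqrt\rho\,\|\tilde\xi\|$ satisfies $\dot L\le-\rho(P_3-\mu)L$.

On the other hand, (18) and (19) bound $L(t)$ by a multiple of $e^{\rho(P_1+P_2+2\mu)|t|}$ as $t\to-\infty$. Since $P_3-\mu>P_1+P_2+2\mu$, we conclude that $L\equiv0$.

*Step 4: reflection.* In the second limit, negate $(x_1,y_1,w_1)$ and $(x_3,y_3,w_3,\theta_3)$. The result solves (17) with forcing $\sigma$ and satisfies (18) and (19). By Step 3, it equals the first limit. That limit therefore has both $\theta_3\ge0$ and $\theta_3\le0$, so $\theta_3\equiv0$.

The zeros of $\sigma_3$ are isolated, so (17) gives $S_3\equiv0$. Thus $w_3$ is constant, and it is zero by (18) and (19). The algebraic equation in (17) becomes $(k_3-cd_3)x_3=0$. Since $cd<k$ and $\varepsilon$ is small, $x_3=y_3=0$. Hence $\nu_3\equiv0$, that is,

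$$x_1\dot x_2-x_2\dot x_1\equiv0.$$

The functions $x_1$ and $x_2$ are real analytic, because their slices solve linear equations with analytic coefficients. Neither vanishes identically, since the corresponding $\theta_j$ would then be constant, contrary to (18). They are therefore proportional. It follows that

$$g=\frac{x_1}{\theta_1}\cdot\frac{x_2}{\theta_2}$$

never changes sign and is not identically zero.

Equation (20) is invariant under $(\hat\xi_j,\sigma_j)\mapsto(-\hat\xi_j,-\sigma_j)$. Compactness and the uniqueness in Step 3 then give, locally uniformly,

$$\hat\xi_1(t_n'+\cdot)\to-\hat\xi_1,\qquad \hat\xi_2(t_n'+\cdot)\to\hat\xi_2.$$

Thus $g(t_n'+\cdot)\to-g$. This is impossible for a nonzero function that never changes sign. Therefore $T_*<\infty$, and Proposition 2(b) follows. ∎
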